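# Near-optimal information constraints for routing games on arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a central authority that knows the demands and travel times of a routing game and can only choose which roads each agent knows. We show that a number of nested maps per origin-destination pair that does not depend on the network removes almost all the inefficiency of selfish routing. For polynomial travel times of degree $d$ with non-negative coefficients, $K$ maps bring every non-atomic equilibrium within a factor $1+d^2/K$ of the social optimum. For atomic agents with splittable flow, each holding at most a share $\sigma$ of the demand of its pair, the factor is $1+7d^2/(3K)$ whenever $K\le 1/(6d^2\sigma)$, and it is $1+\sigma+1/K$ for every $K$ if travel times are affine. No monotonicity of the game is assumed. The order $1/K$ is optimal even if the maps need not be nested and the groups receiving them can have any size. For arbitrary continuous non-decreasing travel times and non-atomic agents, $K$ maps make the equilibrium no more costly than the optimum for $1+2/\sqrt K$ times the demand. The order $1/\sqrt K$ is optimal for groups of equal size.

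## I. Introduction

In a routing game with information constraints, each agent can use only the roads on its own map of the network. The model was introduced for non-atomic agents by Acemoglu, Makhdoumi, Malekian and Ozdaglar [2], and was studied for atomic agents by Parise and Ozdaglar [1]. In the closing example of [1], one road of the Wheatstone network is known to a fraction of the agents, and the total travel time falls as that fraction is reduced. Maps can therefore be used to control traffic. We ask how much this instrument can achieve on a general network.

Two extreme cases are understood. Giving everyone the same map amounts to closing roads [8]. On the two-road examples of [3], [4] this does not help, and the non-atomic price of anarchy stays at $4/3$ for affine travel times and at $\Theta(d/\log d)$ for degree $d$. At the other extreme, each agent can be shown a single route, but then the number of maps and agents must grow with the network. On $m$ parallel roads with travel time $t^d$, using only $K<m$ routes loses a factor of at least $(m/K)^d$. With few maps, each map must leave many routes open, and agents choose among them selfishly.

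The first contribution is a construction of $K$ *nested* maps per origin-destination pair under which *every equilibrium is within $1+O(d^2/K)$ of the optimum, on every network*, for travel times of degree $d$ (Theorem 2). Since the maps are nested, the policy consists of one number per road and pair, namely the fraction of the demand that is shown that road. This is the type of policy used in the example of [1]. The result covers non-atomic agents, and atomic agents of unequal sizes whose shares are at most $1/(6d^2K)$. The analysis in [1] requires a strongly monotone game. For $d\ge4$ both monotonicity and uniqueness of the atomic equilibrium can fail [7], and our proof needs neither.

The second contribution is a set of *matching lower bounds* (Theorem 3). For $N$ equal atomic agents and fixed $d$, the order $1/N$ is optimal. For $K$ equal non-atomic groups and large $K$, the order $d^2/K$ is optimal in both parameters. A loss of order $1/K$ remains even if the authority chooses the group sizes. Hence, for fixed $d$, the worst-case number of maps needed to bring non-atomic traffic within $1+\varepsilon$ of the optimum is $\Theta(1/\varepsilon)$.

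The third contribution concerns *arbitrary travel times*, for which the price of anarchy is unbounded. Roughgarden and Tardos [3] proved that a non-atomic equilibrium costs no more than the optimum for twice the demand. With $K$ equal groups we replace the factor $2$ by $1+\Theta(K^{-1/2})$ (Theorems 4 and 5).

The closest earlier work is the following. It is shown in [2] that information constraints do not worsen the non-atomic price of anarchy. Alqithami [6] observes that hiding a road from half of the users is optimal in Pigou's example, and shows that every two-terminal network with two routes admits travel times for which restricting the menus helps. We know of no earlier guarantee for a bounded number of maps that tends to one uniformly over networks. Among other instruments, tolls achieve the optimum but require payments [9]. Routing a fixed fraction of the traffic centrally can leave unbounded inefficiency for general travel times [10]. Bayesian information design acts on beliefs about a random state and leaves all roads available [11].

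Several ingredients of the proofs have precedents. Ordering an optimal flow by travel time is the idea of the Largest Latency First strategy [12], [9]. The routes of an optimal flow are known to differ in travel time by a factor of at most $d+1$ [13]. Testing the equilibrium conditions against a reference flow follows [14], [5]. The new step is to order the flow by the agents' own costs and use the residual supports as maps, so that the incentives to deviate telescope.

Section II gives the model. Section III constructs the maps and shows that they approximately implement any acyclic target flow. Sections IV and V treat polynomial and arbitrary travel times.

*Notation.* Inequalities between vectors are componentwise, and $\operatorname{supp}(u)$ is the set of non-zero coordinates of $u$. For a non-negative diagonal matrix $A$ we write $\|u\|_A^2:=u^\top Au$.

## II. Routing games with information constraints

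### A. The model

Let $(\mathcal V,\mathcal E)$ be a directed graph, possibly with parallel roads, with node-edge incidence matrix $H$. There are finitely many origin-destination pairs $w$, with demands $D_w>0$. Let $h^w$ equal $-1$ at the origin of $w$, $1$ at its destination and $0$ elsewhere. The sets of unit flows are
$$\mathcal U_w:=\{u\ge0\mid Hu=h^w\},\qquad \mathcal U_w(\mathcal S):=\{u\in\mathcal U_w\mid \operatorname{supp}(u)\subseteq\mathcal S\}.$$
A *map* for $w$ is a set $\mathcal S\subseteq\mathcal E$ with $\mathcal U_w(\mathcal S)\neq\emptyset$.

Road $e$ has a continuous, non-negative and non-decreasing travel time $\ell_e$. For a vector $z$ of total road flows, set $\ell(z):=[\ell_e(z_e)]_e$. The total travel time is $C(z):=\ell(z)^\top z$. Define
$$C^\star(\tau):=\min\Big\{C\Big(\sum_wz^w\Big)\ \Big|\ z^w\in\tau D_w\,\mathcal U_w\Big\},\qquad C^\star:=C^\star(1).$$
Deleting flow around a cycle does not increase $C$, so the minimum is attained by flows $z^w$ with acyclic supports. The function $C^\star(\tau)$ is non-decreasing.

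In the *atomic* game, agent $i$ belongs to a pair $w$ and has a flow $\eta^i>0$ and a map $\mathcal E^i$. The flows of the agents of $w$ sum to $D_w$. Agent $i$ chooses $x^i\in\eta^i\,\mathcal U_w(\mathcal E^i)$ to minimize $\ell(\sum_jx^j)^\top x^i$. We denote by $\sigma$ the largest of the shares $\eta^i/D_w$.

In the *non-atomic* game, the demand of each pair is divided into classes. Each class has a map and uses only the fastest routes on it.

The next assumption is used in Sections III and IV.

**Assumption 1 (Degree $d$).** For some $d\ge1$, each $\ell_e$ is twice continuously differentiable and $0\le t\ell_e''(t)\le(d-1)\ell_e'(t)$ for all $t\ge0$.

Polynomials of degree at most $d$ with non-negative coefficients satisfy it. The case $d=1$ is the affine case.

### B. Equilibria as variational inequalities

Equilibrium quantities carry a hat. We write $\hat z$ for the total flow, $\hat g:=\ell(\hat z)$ and $\hat A:=\operatorname{diag}(\ell_e'(\hat z_e))$. Under Assumption 1 each atomic agent solves a convex problem. Hence $\hat x$ is a Nash equilibrium if and only if, for every $i$,
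$$(\hat g+\hat A\hat x^i)^\top(\hat x^i-y)\le0\qquad\forall y\in\eta^i\,\mathcal U_w(\mathcal E^i).\tag{1}$$
In a non-atomic (Wardrop) equilibrium, the flow $\hat x$ of a class with mass $M$ and map $\mathcal S$ satisfies
$$\hat g^\top(\hat x-y)\le0\qquad\forall y\in M\,\mathcal U_w(\mathcal S).\tag{2}$$
The maps constructed below are acyclic. The strategy sets are then compact, and equilibria exist [15], [18].

## III. Implementation of a target flow

### A. The construction of the maps

Fix a target $z=\sum_wz^w$, where each $z^w\in D_w\mathcal U_w$ has acyclic support. Set $g:=\ell(z)$ and $A:=\operatorname{diag}(\ell'_e(z_e))$. Each pair is treated separately, and we drop the index $w$ where possible.

Divide the demand of the pair into classes $k=1,\dots,K$ with masses $M_k>0$. In the atomic game, list the agents by non-decreasing flow and let the classes be consecutive blocks of this list. Let $\eta_k$ be the largest flow of an agent in class $k$, and put $\eta_0:=0$. Then
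$$\eta_{k-1}\le\eta^i\le\eta_k\le M_k\qquad\text{for every agent $i$ of class $k$.}$$
In the non-atomic game put $\eta_k:=0$ for all $k$. Define
$$\phi_k(u):=g^\top u+\frac{\eta_k}{2}\|u\|_A^2 .$$

**Definition 1 (Residual maps).** Let $r_0:=z^w$. For $k=1,\dots,K$ set
$$\mathcal E_k:=\operatorname{supp}(r_{k-1}),\qquad u_k\in\arg\min\{\phi_k(u)\mid u\in\mathcal U,\ M_ku\le r_{k-1}\},\qquad r_k:=r_{k-1}-M_ku_k .$$
Class $k$ receives the map $\mathcal E_k$.

In words, the classes take turns reserving the best remaining part of the target flow. Each class is shown the roads that are not yet exhausted when its turn comes. The reservations serve only to define the maps and do not constrain the agents in the game. Each step is a convex quadratic minimum-cost flow problem.

For the analysis, let $u_0$ minimize $\phi_0(u)=g^\top u$ over $\mathcal U(\mathcal E_1)$, and define
$$\Delta_k:=\phi_k(u_k)-\phi_{k-1}(u_{k-1}),\qquad \Lambda_w:=\max_{u\in\mathcal U(\mathcal E_1)}(g+Az)^\top u-\min_{u\in\mathcal U(\mathcal E_1)}g^\top u .$$

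**Lemma 1.** The construction is well defined and has the following properties.

1. $\mathcal E_1\supseteq\dots\supseteq\mathcal E_K$ and $\sum_{k=1}^KM_ku_k=z^w$.
2. $(g+\eta_{k-1}Au_{k-1})^\top(u-u_{k-1})\ge0$ for all $k\ge1$ and $u\in\mathcal U(\mathcal E_k)$.
3. $\Delta_k\ge0$ and $\sum_k\Delta_k\le\Lambda_w$.

*Proof.* By induction, $r_{k-1}$ is a non-negative flow of value $M_k+\dots+M_K$. Its normalization to value one is feasible at step $k$, so $u_k$ exists. The vectors $r_k$ decrease, and $r_K$ is a non-negative circulation with acyclic support. Thus $r_K=0$, which gives 1).

For $k=1$, statement 2) is the definition of $u_0$. Let $k\ge2$ and $u\in\mathcal U(\mathcal E_k)$. For small $\epsilon>0$ we have $\epsilon M_{k-1}u\le r_{k-1}$, and so
$$M_{k-1}\big((1-\epsilon)u_{k-1}+\epsilon u\big)\le M_{k-1}u_{k-1}+r_{k-1}=r_{k-2}.$$
The direction $u-u_{k-1}$ was therefore feasible at step $k-1$. Statement 2) is the first-order optimality condition in this direction.

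Taking $u=u_k$ in 2) and using convexity gives $\phi_k(u_k)\ge\phi_{k-1}(u_k)\ge\phi_{k-1}(u_{k-1})$, so $\Delta_k\ge0$. The sum of the $\Delta_k$ is $\phi_K(u_K)-g^\top u_0$. Since $\eta_Ku_K\le M_Ku_K\le z$, we have $\phi_K(u_K)\le(g+Az)^\top u_K$. This proves 3). ∎

To an atomic agent $i$ of class $k$ we associate the vectors
$$x^i:=\eta^iu_k,\qquad v^i:=\eta_{k-1}u_{k-1}.$$
The strategy $x^i$ is feasible for agent $i$, and $\sum_ix^i=z$.

**Lemma 2.** For every agent $i$ of class $k$ and every $y\in\eta^i\,\mathcal U(\mathcal E_k)$,
$$(g+Av^i)^\top(x^i-y)+\tfrac12\|x^i-v^i\|_A^2\le\eta^i\Delta_k.\tag{3}$$

*Proof.* By Lemma 1.2, the first term is at most $\eta^i(g+Av^i)^\top(u_k-u_{k-1})$. Next, write
$$x^i-v^i=\eta_{k-1}(u_k-u_{k-1})+(\eta^i-\eta_{k-1})u_k .$$
The two coefficients are non-negative and sum to $\eta^i$. Jensen's inequality and $\eta^i\le\eta_k$ give
$$\|x^i-v^i\|_A^2\le\eta^i\big[\eta_{k-1}\|u_k-u_{k-1}\|_A^2+(\eta_k-\eta_{k-1})\|u_k\|_A^2\big].$$
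The claim follows from the identity
$$\Delta_k=(g+Av^i)^\top(u_k-u_{k-1})+\frac{\eta_{k-1}}2\|u_k-u_{k-1}\|_A^2+\frac{\eta_k-\eta_{k-1}}2\|u_k\|_A^2 .\qquad∎$$

### B. Inequalities for a single road

In this subsection we fix one road and drop its index. For loads $z,\hat z\ge0$, write $g=\ell(z)$, $a=\ell'(z)$, $\hat g=\ell(\hat z)$, $\hat a=\ell'(\hat z)$ and
$$Q:=(\hat g-g)(\hat z-z)\ge0 .$$

**Lemma 3.** Under Assumption 1,

1. $az\le dg$;
2. $z^2(\hat a-a)^2\le d^2\max\{a,\hat a\}\,Q$;
3. $\hat z\hat g-zg-(g+az)(\hat z-z)\le dQ$.

*Proof.* Since $(t\ell')'\le d\ell'$, for $0\le t_1\le t_2$ we have
$$t_2\ell'(t_2)-t_1\ell'(t_1)\le d\,(\ell(t_2)-\ell(t_1)).\tag{4}$$
The choice $t_1=0$ gives 1). The left side of (4) is at least $t_2(\ell'(t_2)-\ell'(t_1))$, so $z|\hat a-a|\le d|\hat g-g|$. By convexity, $|\hat g-g|\le\max\{a,\hat a\}|\hat z-z|$. Together these give 2).

Since $(t\ell)''\le(d+1)\ell'$, the left side of 3) is at most $(d+1)I$, where $I:=\int_z^{\hat z}(\ell(t)-g)\,dt$. If $\hat z\ge z$, convexity gives $I\le Q/2$, which suffices. If $\hat z<z$, then (4) implies $(t-\hat z)\ell'(t)\le d(\ell(t)-\hat g)$ for $t\ge\hat z$. Integrating by parts,
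$$I=\int_{\hat z}^z(t-\hat z)\ell'(t)\,dt\le d\int_{\hat z}^z(\ell(t)-\hat g)\,dt=d(Q-I).$$
Hence $(d+1)I\le dQ$ in this case too. ∎

The next lemma replaces monotonicity of the game. It requires only the reference flows to be evenly shared. The flows $\hat x^i$ are arbitrary.

**Lemma 4.** Suppose that Assumption 1 holds. Let $x^i,v^i,\hat x^i\ge0$ be scalars with $\sum_ix^i=z$ and $\sum_i\hat x^i=\hat z$, and set
$$f^i:=(\hat a\hat x^i-av^i)(\hat x^i-x^i)+\frac a2(x^i-v^i)^2 .$$
If $\hat a=a$, then $f^i\ge0$. If $x^i,v^i\le sz$ for all $i$, then $\sum_if^i\ge-\frac52sd^2Q$.

*Proof.* Comparing the coefficients of $a$ and $\hat a$ verifies the two identities
$$f^i=\frac a2(\hat x^i-v^i)^2+\Big(\hat a-\frac a2\Big)(\hat x^i-x^i)^2+(\hat a-a)\,x^i(\hat x^i-x^i),\tag{5}$$
$$f^i=\frac{\hat a}2\big[(\hat x^i-v^i)^2+(\hat x^i-x^i)^2\big]+(a-\hat a)\Big[\frac{(x^i)^2+(v^i)^2}2-v^i\hat x^i\Big].\tag{6}$$
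Either one settles the case $\hat a=a$. Let $\hat a\ne a$ and put $\bar a:=\max\{a,\hat a\}>0$.

If $\hat a\ge\frac35a$, then $4\hat a-2a\ge\frac25\bar a$. Minimize the last two terms of (5) over $\hat x^i-x^i$ and use $\sum_i(x^i)^2\le sz^2$. This gives
$$\sum_if^i\ge-\frac{(\hat a-a)^2sz^2}{4\hat a-2a}\ge-\frac52\,s\,\frac{z^2(\hat a-a)^2}{\bar a}.$$
If $\hat a<\frac35a$, then $\hat z<z$ and $a-\hat a>\frac25\bar a$. By (6),
$$\sum_if^i\ge-(a-\hat a)\,sz\hat z\ge-\frac52\,s\,\frac{z^2(\hat a-a)^2}{\bar a}.$$
In both cases Lemma 3.2 completes the proof. ∎

### C. Main implementation result

Let $\mu$ be the largest ratio $M_k/D_w$ over all pairs and classes.

**Theorem 1 (Implementation).** Suppose that Assumption 1 holds and that the residual maps of the target $z$ are used. Consider the following cases.

1. The game is non-atomic. Set $\kappa:=1$.
2. The game is atomic and $d=1$. Set $\kappa:=1$.
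3. The game is atomic and $\eta_k\le M_k/(5d^2)$ for every class. Set $\kappa:=2$.

In each case, every equilibrium satisfies
$$(\ell(\hat z)-\ell(z))^\top(\hat z-z)\le\kappa\mu\sum_wD_w\Lambda_w .\tag{7}$$

*Proof.* The left side of (7) is $\sum_eQ_e$. By Lemma 1.3, $\sum_kM_k\Delta_k\le\mu D_w\Lambda_w$ for each pair.

In case 1), let $\hat x$ be the equilibrium flow of class $k$. Inequality (2) gives $\hat g^\top(\hat x-M_ku_k)\le0$, and Lemma 1.2 gives $g^\top(M_ku_k-\hat x)\le M_k\Delta_k$. Adding the two and summing over classes and pairs yields (7).

In the atomic cases, add (1) with $y=x^i$ to (3) with $y=\hat x^i$:
$$(\hat g-g+\hat A\hat x^i-Av^i)^\top(\hat x^i-x^i)+\tfrac12\|x^i-v^i\|_A^2\le\eta^i\Delta_k .$$
Summing over all agents gives
$$\sum_e\Big(Q_e+\sum_if^i_e\Big)\le\mu\sum_wD_w\Lambda_w ,$$
with $f_e^i$ as in Lemma 4. In case 2) we have $\hat A=A$, so $f^i_e\ge0$. In case 3), the inequalities $M_ku_k\le z$ imply $x^i,v^i\le z/(5d^2)$. Lemma 4 then gives $\sum_if^i_e\ge-Q_e/2$. ∎

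## IV. Polynomial travel times

### A. Main efficiency result

**Theorem 2 (Near-optimal maps).** Suppose that Assumption 1 holds and let $K\ge1$ be an integer. On any network there are at most $K$ nested maps per pair, and an assignment of the agents to them, such that every equilibrium satisfies the following.

1. In the non-atomic game, with the demand of each pair divided into $K$ equal classes,
$$C(\hat z)\le\Big(1+\frac{d^2}K\Big)C^\star .$$
2. In the atomic game with $d=1$,
$$C(\hat z)\le\Big(1+\sigma+\frac1K\Big)C^\star .$$
If the number of maps is not limited, the factor is $1+\sigma$.
3. In the atomic game with any $d$ and $K\le1/(6d^2\sigma)$,
$$C(\hat z)\le\Big(1+\frac{7d^2}{3K}\Big)C^\star .$$
In particular, if $\sigma\le1/(6d^2)$, the factor $1+28d^4\sigma$ is achievable.

*Proof.* Use the residual maps of an optimal flow $z=\sum_wz^w$ with acyclic supports. If $u\in\mathcal U_w(\operatorname{supp}z^w)$, then $z^w+\epsilon(D_wu-z^w)$ is feasible for small $\epsilon$ of either sign. The gradient of $C$ at $z$ is $g+Az$. By optimality, $(g+Az)^\top u$ takes the same value $\lambda_w$ for all such $u$.

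Every map of pair $w$ lies in $\operatorname{supp}z^w$, so $(g+Az)^\top(\hat z-z)=0$. Lemma 3.3 therefore gives
$$C(\hat z)-C^\star\le d\sum_eQ_e .$$
By Lemma 3.1, $g+Az\le(d+1)g$. Hence $\Lambda_w\le\frac d{d+1}\lambda_w$ and
$$\sum_wD_w\Lambda_w\le\frac d{d+1}(g+Az)^\top z\le d\,C^\star .$$
In each case of Theorem 1 we obtain
$$C(\hat z)\le(1+\kappa\mu d^2)\,C^\star.\tag{8}$$
Statement 1) follows with $\mu=1/K$.

For atomic agents, list those of pair $w$ by non-decreasing flow. Put an agent in class $k$ if the cumulative flow up to and including it lies in $((k-1)D_w/K,\,kD_w/K]$. Then $|M_k-D_w/K|\le\sigma D_w$, so $\mu\le\sigma+1/K$. Discarding empty classes gives 2). If each agent forms its own class, then $\mu=\sigma$.

If $K\le1/(6d^2\sigma)$, then
$$M_k\ge(6d^2-1)\sigma D_w\ge5d^2\eta_k,\qquad \mu\le\frac7{6K}.$$
So (8) holds with $\kappa=2$ and gives 3). For the last claim, take $K=\lfloor1/(6d^2\sigma)\rfloor\ge1/(12d^2\sigma)$. ∎

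**Remark 1.** The agents need not reach an equilibrium. In the atomic cases, (1) was used only at the fixed strategies $x^i$. Keeping that term shows that every feasible profile $\hat x$ satisfies
$$C(\hat z)\le(1+\kappa\mu d^2)C^\star+\kappa d\sum_i(\hat g+\hat A\hat x^i)^\top(\hat x^i-x^i).$$
This is a local smoothness inequality of the type used in [5]. The bounds therefore hold for the long-run average cost whenever the agents have vanishing average regret for their linearized costs, as under projected gradient play [16].

**Remark 2.** The proofs never use that $h^w$ has a single negative entry. In the non-atomic game, all pairs with the same destination can thus be merged, with each class containing a share $1/K$ of every origin. Then $K$ nested maps per *destination* suffice, here and in Theorem 4.

### B. Example

Consider the Wheatstone instance of [1]. There are 12 agents with flow $12.5$ each, and the routes are $(1,2)$, $(4,3)$ and $(1,5,3)$. Setting the parameter of road 5 to $15.5$, the travel times are
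$$\ell_1=\ell_3=\frac{40t}{150},\qquad \ell_2=\ell_4=45+\frac t{150},\qquad \ell_5=\frac{15.5\,t}{150}.$$
If the two outer routes carry equal flow, then $C=9825-6z_5+0.24z_5^2$. The optimum has $z_5=12.5$ and $C^\star=9787.5$.

Let each agent be a class. When the first agent uses only the route $(1,5,3)$, its marginal cost at the optimal loads is about $52.6$ on that route and $70.5$ on the others. It therefore reserves all of road 5, and the other agents split evenly. The residual maps show road 5 to exactly one agent, and the equilibrium is exactly optimal. Hiding road 5 from everyone would cost $9825$.

### C. Lower bounds

**Theorem 3 (Optimality of the rates).** There are instances with a single origin-destination pair for which the following bounds hold at every equilibrium and for every choice of maps, nested or not.

1. For $N\ge2$, with two affine roads and either $N$ equal atomic agents or $N$ equal non-atomic classes,
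$$C(\hat z)\ge\Big(1+\frac1{8N}\Big)C^\star .$$
2. For integers $d\ge1$ and $K\ge\max\{2,d^3\}$, with parallel roads satisfying Assumption 1 and $K$ equal non-atomic classes,
$$C(\hat z)\ge\Big(1+2^{-14}\,\frac{d^2}K\Big)C^\star .$$
3. For $K\ge1$, with an affine series-parallel network and at most $K$ non-atomic classes of arbitrary masses,
$$C(\hat z)\ge\Big(1+\frac{2^{-21}}K\Big)C^\star .$$

*Proof.* **1)** Take unit demand, $\ell_1(t)=t$ and $\ell_2(t)=1+\frac1N+(N-2)t$. If $\hat z_2>0$, the marginal cost of any agent is below $1+\frac1N$ on road 1 and at least $1+\frac1N$ on road 2. The same holds for the travel times. Thus nobody who knows road 1 uses road 2, and $\hat z_2$ is a multiple of $1/N$. For any unit flow,
$$C(z)=1+(N-1)\,z_2\Big(z_2-\frac1N\Big).$$
So $C(\hat z)\ge1$, while $C^\star=1-\frac{N-1}{4N^2}\le1-\frac1{8N}$.

**2)** For $d<20$ the claim follows from 1). Let $d\ge20$ and $n:=\lfloor d^2/32\rfloor$, and give each class mass one. Take roads $j=0,\dots,n$ with
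$$\ell_j(t)=b_j+\frac{1-b_j}{d+1}\Big(\frac t{z_j}\Big)^d,\qquad b_j:=\frac j{2n},$$
where $z_j:=1+1/d$ for $j\ge1$ and $z_0:=K-n(1+1/d)>0$. At $z$ every road has marginal social cost $1$. So $z$ is optimal, and $C^\star\le K/d+2n\le2K/d$.

Put $\xi:=\hat z-z$. Then $C(\hat z)-C^\star=\sum_jB_j(\xi_j)$, where
$$B_j(t):=(z_j+t)\,\ell_j(z_j+t)-z_j\ell_j(z_j)-t$$
is convex and $B_j(0)=B_j'(0)=0$. For $j\ge1$ and $|t|\le1/(2d)$,
$$B_j''(t)=(1-b_j)\frac d{z_j}\Big(1+\frac t{z_j}\Big)^{d-1}\ge\frac d8 .$$
Hence $B_j(\pm\frac1{2d})\ge\frac1{64d}$. Call a road $j\ge1$ *displaced* if $|\xi_j|\ge1/(2d)$. By convexity, a displaced road has $B_j(\xi_j)\ge|\xi_j|/32$.

Group the roads by their equilibrium travel time. Each class uses the roads of one group only, so every group carries an integer flow. A road $j\ge1$ that is not displaced has travel time in $[b_j,b_j+2/d]$. A group therefore contains at most $4n/d+1\le d/4$ such roads.

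Let $J$ be a group that does not contain road $0$. We claim that the sum of $|\xi_j|$ over its displaced roads is at least $|J|/(4d)$.

- If $|J|>d/2$, at least half of its roads are displaced, and the claim follows.
- If $|J|\le d/2$, then $\sum_{j\in J}z_j$ is at distance $|J|/d$ from the nearest integer. So $\sum_{j\in J}|\xi_j|\ge|J|/d$, and the roads that are not displaced contribute at most $|J|/(2d)$.

In the group of road $0$, all but at most $d/4$ of the other roads are displaced. Since $n-d/4\ge d^2/64$ for $d\ge20$,
$$C(\hat z)-C^\star\ge\frac1{32}\cdot\frac{n-d/4}{4d}\ge2^{-13}d .$$
Dividing by $C^\star\le2K/d$ proves the claim.

**3)** Choose $n$ with $2K<2^n\le4K$. Take a complete binary tree of depth $n$, directed away from the origin, and merge its leaves into the destination. The demand is one. Routes are words $\omega\in\{0,1\}^n$. At depth $j$, a road labelled $0$ has travel time $2t$, and a road labelled $1$ has travel time $t+2^{1-j}$.

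Let $z$ be the uniform flow, with $z_e=2^{-j}$ at depth $j$. Every road at depth $j$ then has marginal social cost $4\cdot2^{-j}$, so $z$ is optimal. Under $z$, route $\omega$ takes time
$$X(\omega)=\sum_{j=1}^n(2+\omega_j)2^{-j}\le3 .$$
Thus $C^\star\le3$. With $\xi:=\hat z-z$ we have $C(\hat z)-C^\star=\sum_e\ell_e'\,\xi_e^2\ge\sum_e\xi_e^2$.

A route is determined by its last road. If that road carries flow, then some class uses the route. The used routes therefore have at most $K$ distinct travel times at equilibrium. We show that this is impossible if
$$\sum_e\xi_e^2\le\frac{\beta^2}4\,2^{-n},\qquad\beta:=\frac1{200}.\tag{9}$$

Let $e_j(\omega)$ be the road of $\omega$ at depth $j$, and define
$$\theta_j:=\beta\,2^{-(n+j)/2},\qquad\rho_j(\omega):=2^{-j}-\sum_{i>j}\omega_i2^{-i}.$$
Call $\omega$ *regular* if $|\xi_{e_j(\omega)}|\le\theta_j$ and $\rho_j(\omega)>14\theta_j$ for all $j$. Draw $\omega$ uniformly at random. By Markov's inequality and (9), the first condition fails for some $j$ with probability at most
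$$\sum_j\ \sum_{e\text{ at depth }j}2^{-j}\frac{\xi_e^2}{\theta_j^2}=\frac{2^n}{\beta^2}\sum_e\xi_e^2\le\frac14 .$$
The variable $2^n\rho_j$ is uniform on $\{1,\dots,2^{n-j}\}$. So the second condition fails for some $j$ with probability at most $\sum_j14\theta_j2^j<48\beta<\frac14$. Hence more than $2^{n-1}>K$ routes are regular. All of them are used, because $\theta_n<2^{-n}$.

Let two regular routes first differ at depth $j$, with $\omega_j=0$ and $\omega'_j=1$. Then $X(\omega')-X(\omega)\ge\rho_j(\omega)>14\theta_j$. The two routes share their first $j-1$ roads, and all slopes are at most $2$. Passing from $z$ to $\hat z$ therefore changes the difference of their travel times by at most $4\sum_{i\ge j}\theta_i<14\theta_j$. So the regular routes have pairwise distinct travel times at equilibrium, which is a contradiction.

Thus (9) fails, and $C(\hat z)/C^\star-1\ge\beta^2/(48K)\ge2^{-21}/K$. ∎

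**Remark 3.** Statement 3) also holds, with half the constant, for atomic agents who share at most $K$ maps, once $\sigma$ is small enough. Otherwise, take counterexamples with $\sigma\to0$. Along a subsequence the maps are fixed and the total flow of the holders of each map converges. Sum (1) over these holders with $y=\eta^iu$. Since $\hat A\hat x^i\to0$ uniformly, the limit satisfies (2), as in [17], and this contradicts 3). So neither $\sigma$ nor $1/K$ can be removed from Theorem 2.2.

## V. Arbitrary travel times

### A. Comparison with the optimum for a larger demand

In this section the game is non-atomic and Assumption 1 is dropped. Set $\tau_1:=2$, and $\tau_K:=1+2\sqrt{K-1}/K$ for $K\ge2$. In all cases $\tau_K\le1+2/\sqrt K$.

**Theorem 4 (Demand comparison).** Let the travel times be continuous, non-negative and non-decreasing, and divide the demand of each pair into $K$ equal non-atomic classes. On any network there are nested maps for the classes of each pair such that every equilibrium satisfies
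$$C(\hat z)\le C^\star(\tau_K).$$

*Proof.* Let $\delta:=1$ if $K=1$ and $\delta:=(K-1)^{-1/2}$ otherwise. Put $\theta:=1/\delta-\delta\ge0$, so that $\tau_K=1+\delta+\theta/K$. Let $\bar z=\sum_w\bar z^w$ attain $C^\star(\tau_K)$ with acyclic supports. Choose $z=\sum_wz^w$ to minimize $\sum_e\int_0^{z_e}\ell_e(t)\,dt$ subject to
$$z^w\in(1+\delta)D_w\,\mathcal U_w,\qquad z^w\le\bar z^w .$$
Set $g:=\ell(z)$. Apply Definition 1 to $z^w$ with $\eta_k=0$ and the inflated masses $M_k=(1+\delta)D_w/K$, and give the resulting maps to the actual classes. With $\eta_k=0$, Lemma 1.1 and 1.2 involve no derivatives of $\ell$. Write $L^w_k:=g^\top u_k\ge0$ for $k=0,\dots,K$.

We first bound the equilibrium cost. Testing (2) with the flows $(D_w/K)u_k$ gives $(1+\delta)C(\hat z)\le\hat g^\top z$. Since the travel times are non-decreasing,
$$\delta\,C(\hat z)\le\hat g^\top(z-\hat z)\le g^\top(z-\hat z).$$
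By Lemma 1.2, every $u\in\mathcal U_w(\mathcal E_k)$ has $g^\top u\ge L^w_{k-1}$. Hence
$$g^\top(z-\hat z)\le\sum_w\frac{D_w}K\sum_{k=1}^K\big[(1+\delta)L_k^w-L^w_{k-1}\big].$$
The differences telescope, and we obtain
$$C(\hat z)\le\sum_w\frac{D_w}K\Big[\sum_{k=1}^KL^w_k+\frac{L^w_K}\delta\Big].\tag{10}$$

We next bound the optimum from below. The flow $\bar z^w-z^w$ has value $\theta D_w/K$. If $\theta>0$, let $u$ be its normalization to value one. For small $\epsilon>0$, the flow $z^w+\epsilon(u-u_K)$ is feasible in the problem that defines $z$. Optimality gives $g^\top u\ge L_K^w$. Therefore
$$g^\top(\bar z^w-z^w)\ge\theta\,\frac{D_w}K\,L_K^w,$$
and this also holds when $\theta=0$. Since $\ell(\bar z)\ge g$,
$$C^\star(\tau_K)\ge g^\top\bar z\ge\sum_w\frac{D_w}K\Big[(1+\delta)\sum_{k=1}^KL_k^w+\theta L_K^w\Big].$$
As $\delta+\theta=1/\delta$, this is at least the right side of (10). ∎

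### B. Lower bound

**Theorem 5.** For every $K\ge2$ there is a network of parallel roads with continuous, non-negative and non-decreasing travel times such that, with $K$ equal non-atomic classes and any maps, every equilibrium satisfies
$$C(\hat z)>C^\star\Big(1+\frac1{3\sqrt K}\Big).$$

*Proof.* Give each class mass one. Let $n:=\lfloor\sqrt{K/2}\rfloor>\sqrt K/3$ and $T:=\frac12(K+n)(K+n+1)$. Choose $\epsilon>0$ with $(1-\epsilon)(K+n)\ge K+\sqrt K/3$. Take roads $j=1,\dots,K+n$ with
$$\ell_j(t)=j+\frac T\epsilon\max\{0,\,t-1+\epsilon\}.$$
Putting flow $1-\epsilon$ on every road shows that the optimum in the statement is less than $T$. It remains to prove $C(\hat z)\ge T$.

This is clear if some road carries flow at least $1$, so assume that none does. Let $L_1<\dots<L_m$ be the travel times of the used roads, and let $k_q$ be the number of classes with travel time $L_q$. These classes occupy at least $k_q+1$ roads. Summing over $q$ gives $K+m\le K+n$, so $m\le n$.

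At least $k_1+\dots+k_q+1$ roads have travel time at most $L_q$. Since $\ell_j\ge j$, it follows that $L_q\ge k_1+\dots+k_q+1$. Therefore
$$C(\hat z)=\sum_qk_qL_q\ge\frac{K^2}2+\frac12\sum_qk_q^2+K\ge\frac{K^2}2+\frac{K^2}{2n}+K .$$
Because $K\ge2n^2\ge n^2+n$, the right side is at least $\frac12K^2+Kn+\frac12(K+n^2+n)=T$. ∎

## VI. Conclusion

The effect seen in the Wheatstone example of [1] can be used on every network. For polynomial travel times of fixed degree, $O(1/\varepsilon)$ nested maps per pair bring every equilibrium within $1+\varepsilon$ of the optimum, provided the agents are non-atomic or hold shares of at most a small multiple of $\varepsilon$. In the worst case both requirements are necessary up to constants.

The constants are not sharp. For atomic agents we also do not know whether the power $d^4$ in Theorem 2.3 is optimal. The construction assumes that the authority knows the demands and that agents stay on their maps. Designing maps for uncertain demand, or for agents who gradually discover hidden roads, remains open.
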